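# Two-Way Reductions Between Unlabeled Ordered Sampling and Compressed Sensing with Random Matrices over $\mathbb F_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Unlabeled Ordered Sampling* (UOS), a signal must be recovered from $n$ linear measurements after $d$ of them have been deleted at unknown positions. Haghighatshoar and Caire observed that this problem is formally dual to *Compressed Sensing* (CS). We prove that, for uniformly random matrices of constant rate over the binary field, the duality is a pair of reductions. Here UOS is the decoding of a random linear code from deletions, and CS with $w$ nonzero entries is syndrome decoding, the bounded-sample form of *Learning Parity with Noise* (LPN). A decoder for $d\ge Cw$ random deletions solves CS, losing a factor $C\exp(Cw^2/d)$ in success probability. Conversely, a CS algorithm for $w\ge Cd$ corrects $d$ insertions, deletions and substitutions, losing a factor $Cn\exp(Cd^2/w)$. These edits may depend on the codeword, but not otherwise on the matrix. Each reduction gives up an arbitrarily small amount of rate, on which $C$ depends. Consequently, if low-noise LPN is hard at all constant rates, then random linear codes cannot be decoded in polynomial time at any positive rate and any positive deletion probability, even without noise. If syndrome decoding is exponentially hard, the cost of decoding is $2^{\Theta(d)}$, up to polynomial factors, for $d$ up to a small constant fraction of $n$.

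**Index Terms.** Unlabeled Sensing, Compressed Sensing, deletion channel, syndrome decoding, average-case reduction.

## I. Introduction

A signal $\mathbf y$ of dimension $k$ can be computed from $\mathbf B\mathbf y$ by Gaussian elimination whenever the $n\times k$ matrix $\mathbf B$ has rank $k$. In *unlabeled sensing*, one observes instead

$$\mathbf x=\mathbf S\mathbf B\mathbf y,\tag{1}$$

where the unknown matrix $\mathbf S$ selects or reorders measurements. Over the reals, $2k$ generic measurements determine the signal [2], [3]. Finding it is another matter. For permutations, the worst-case problem is NP-hard [4], whereas lattice reduction solves the noiseless Gaussian problem [5].

Haghighatshoar and Caire [1] studied the case where $\mathbf S$ deletes measurements and keeps the others in order, and named it Unlabeled Ordered Sampling (UOS). They noticed that transposing the matrices in (1) gives the model of Compressed Sensing (CS) [6], with the surviving positions playing the role of the support. This analogy led them to a restricted isometry property and to an iterative algorithm, which needs an initial guess of $\mathbf S$ with a positive fraction of correct rows. They left open how to find such a guess. The analogy itself does not convert an algorithm for either problem into an algorithm for the other.

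One of the motivating examples in [1] is communication over a deletion channel, where $\mathbf B$ generates a linear code over a finite field. Random codes achieve positive rates on this channel [12]–[14]. Random linear codes also correct a constant fraction of worst-case deletions, but the known efficient decoders require specially constructed codes [15]. On the other side of the duality, CS over $\mathbb F_2$ is syndrome decoding. It is NP-hard in the worst case [7], and its average-case hardness, also known as the Learning Parity with Noise (LPN) assumption, is a foundation of code-based cryptography [8], [9].

If noise is added to (1) over $\mathbb F_2$, then LPN gives hardness for a trivial reason. The question is what the missing labels alone cost. Every observed bit in (1) is correct, and with the labels the problem is linear algebra. To our knowledge, no average-case reduction between this problem and LPN was known in either direction.

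### A. Contribution

We give reductions in both directions for uniformly random matrices over $\mathbb F_2$ at constant rate. Let $p_{\rm CS}(w)$ and $p_{\rm UOS}(d)$ denote success probabilities for sparsity $w$ and for $d$ deletions. With one call to an algorithm for the problem on the right, and polynomial additional time, Theorems 1 and 2 achieve

$$p_{\rm CS}(w)\ \ge\ \frac{\exp(-Cw^2/d)}{C}\;p_{\rm UOS}(d)\qquad (d\ge Cw),$$

$$p_{\rm UOS}(d)\ \ge\ \frac{\exp(-Cd^2/w)}{Cn}\;p_{\rm CS}(w)\qquad (w\ge Cd).$$

In each line, the problem on the left may have any fixed rate below that of the problem on the right. The first reduction needs only a decoder for uniformly random deletions. The second corrects any insertions, deletions and substitutions that are chosen as a function of the codeword.

It follows that polynomial, stretched-exponential and subexponential algorithms transfer between the two problems, with a change in the range of parameters (Theorem 3). Under standard assumptions on syndrome decoding, we obtain superpolynomial and exponential lower bounds for deletion decoding (Theorem 4). Under decisional low-noise LPN, the initialization problem of [1] has no efficient solution over $\mathbb F_2$ (Theorem 5). We make no hardness claim for real Gaussian matrices.

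The obstacle in both directions is that a deletion shifts all subsequent symbols, so it acts nonlinearly and changes many coordinates. The first reduction rests on the fact that the words obtained from a given binary word by one insertion are an affine image of a Hamming ball of radius one. The second treats the unknown shift of each short block as a vector of free linear unknowns and eliminates them.

Several earlier ideas are related. Parities with dependent noise were studied in [16]–[18], and [18] generates such noise by adding affine functions of LPN noise. Passing from fixed-weight errors to errors spread over blocks, at a cost in success probability, appears in [19], [20], and we use a version of that step. Guessing how deletions are distributed among blocks is used in [22]. A quadratic loss between edit distance and Hamming distance also occurs in the embedding of [21]. That embedding is nonlinear and must be applied before parities are computed, so it does not decode a given linear code.

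### B. Notation

Vectors and matrices are in boldface and have entries in $\mathbb F_2$. We write $[n]=\{1,\dots,n\}$, $\mathrm{wt}(\cdot)$ for the Hamming weight, and $h(\cdot)$ for the binary entropy in bits. The letters $C,c,C_0,\dots$ denote positive constants that depend only on the fixed rates and on other parameters declared fixed. We use the standard fact that a uniform $p\times q$ matrix, $p\le q$, has rank $p$ with probability at least $\max\{1/4,\,1-2^{p-q}\}$.

## II. Statement of the Problem

### A. Basic Setup

Let $m=n-d$, and let $\mathcal S$ be the set of $m\times n$ matrices that select $m$ coordinates in increasing order. As in [1], $\nu(\mathbf S,\mathbf S')$ is the fraction of rows in which two such matrices agree.

Algorithms are randomized, receive the numerical parameters as input, and may draw uniform integers from a given range. Success probabilities are taken over the instance and the coins of the algorithm. The *work factor* of an algorithm is its running time divided by its success probability.

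### B. Compressed Sensing

**Definition 1.** Let $\kappa\in(0,1)$ and $r=N-\lfloor\kappa N\rfloor$. In $\mathrm{CS}_\kappa(N,w)$, the matrix $\mathbf A$ is uniform among $r\times N$ matrices of rank $r$, and $\mathbf e$ is an independent uniform vector of weight $w$. The task is to find $\mathbf e$ from $(\mathbf A,\mathbf A\mathbf e)$. ◊

The kernel of $\mathbf A$ is a random code of rate about $\kappa$. One trial of Prange's algorithm [10] assumes that $\mathbf e$ is supported on the first $r$ coordinates and solves the resulting square system. For $w\le r/2$, it succeeds with probability at least

$$\frac14\binom rw\Big/\binom Nw\ \ge\ \frac14\Big(\frac{1-\kappa}{2}\Big)^{w}.\tag{2}$$

### C. Unlabeled Ordered Sampling

**Definition 2.** Let $k=\lfloor\kappa n\rfloor$. Let $\mathbf B$ be uniform among $n\times k$ matrices of rank $k$, let $\mathbf y$ be an independent uniform nonzero vector, and put $\mathbf z=\mathbf B\mathbf y$. The task is to find $\mathbf y$ from $(\mathbf B,\mathbf x)$, in one of two models.

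- In $\mathrm{UOS}_\kappa(n,d)$, we have $\mathbf x=\mathbf S\mathbf z$ for an independent uniform $\mathbf S\in\mathcal S$.
- In $\mathrm{ED}_\kappa(n,d)$, an adversary who sees only $\mathbf z$ produces $\mathbf x$ by at most $d$ insertions, deletions and substitutions. The success probability is the minimum over all adversaries. ◊

An algorithm for $\mathrm{ED}$ solves $\mathrm{UOS}$ with at least the same probability.

**Remark 1.** Suppose $d/n\to\theta<1/2$ and $\kappa<1-h(\theta)$. A word of length $n-d$ has $\sum_{i\le d}\binom ni$ supersequences of length $n$ [23]. Given $\mathbf z$, any other nonzero word is a codeword with probability at most $2^{k-n}$. Hence exhaustive search solves $\mathrm{UOS}$ with probability tending to one, and in this range any obstruction is computational. ◊

### D. Parity-Check Form

Both reductions use a description of the code by $r=n-k+1$ inhomogeneous parity checks. Define

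$$\mathcal G=\{(\mathbf B,\mathbf y):\ \operatorname{rank}\mathbf B=k,\ \mathbf y\ne\mathbf 0\},\qquad \mathcal P=\{(\mathbf H,\mathbf z):\ \operatorname{rank}\mathbf H=r,\ \mathbf H\mathbf z\neq\mathbf 0\},$$

where $\mathbf B$ is $n\times k$ and $\mathbf H$ is $r\times n$.

**Lemma 1.**

(a) Let $(\mathbf H,\mathbf z)$ be uniform on $\mathcal P$ and put $\boldsymbol\sigma=\mathbf H\mathbf z$. Let the columns of $\mathbf B$ be a uniform basis of

$$\mathcal C(\mathbf H,\boldsymbol\sigma)=\{\mathbf c:\ \mathbf H\mathbf c\in\{\mathbf 0,\boldsymbol\sigma\}\},$$

and define $\mathbf y$ by $\mathbf B\mathbf y=\mathbf z$. Then $(\mathbf B,\mathbf y)$ is uniform on $\mathcal G$.

(b) Let $(\mathbf B,\mathbf y)$ be uniform on $\mathcal G$ and put $\mathbf z=\mathbf B\mathbf y$. Choose a uniform hyperplane $\mathcal C_0$ of the range of $\mathbf B$ and a uniform $r\times n$ matrix $\mathbf H$ with kernel $\mathcal C_0$. Let $\boldsymbol\sigma$ be the unique nonzero vector in the range of $\mathbf H\mathbf B$. The event $\mathbf z\notin\mathcal C_0$ is independent of $\mathbf z$ and has probability at least $1/2$. Conditionally on it, $\boldsymbol\sigma=\mathbf H\mathbf z$ and $(\mathbf H,\mathbf z)$ is uniform on $\mathcal P$. □

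*Proof.* See Appendix A. ∎

## III. From Compressed Sensing to Deletions

In this section, we construct the output of a deletion channel whose input is an affine function of an unknown sparse vector. The output is generated without knowing that vector.

### A. A Single Deletion

Let $\mathbf u\in\mathbb F_2^{\ell-1}$. A *move* is a pair $(i,b)\in[\ell]\times\mathbb F_2$, and its result is the word

$$(u_1,\dots,u_{i-1},b,u_i,\dots,u_{\ell-1}).$$

Call the move *reduced* if either $i=\ell$, or $i<\ell$ and $b\ne u_i$. Of the $2\ell$ moves, $\ell+1$ are reduced.

**Lemma 2.** The results of the reduced moves are affinely independent in $\mathbb F_2^\ell$. □

*Proof.* The move $(\ell,0)$ gives $(\mathbf u,0)$. For each $i\in[\ell]$, there is exactly one reduced move at position $i$ other than $(\ell,0)$. Its result first differs from $(\mathbf u,0)$ at coordinate $i$. The $\ell$ differences therefore form a triangular matrix with unit diagonal. ∎

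Let $\mathsf R$ be the uniform distribution on reduced moves. Let $\mathsf Q$ give mass $\frac1\ell-\frac1{\ell+1}$ to each reduced move and $\frac1\ell$ to each other move. Then $\mathsf Q$ is a probability distribution, and

$$\tfrac12\mathsf R+\tfrac12\mathsf Q\quad\text{is uniform on all moves.}\tag{3}$$

### B. A Single Segment

Fix $0\le t\le T$. Start from a uniform word of length $T-t$, apply $t$ uniform moves, and mark the inserted symbols. Let $\mathbf z$ be the final word and $\mathcal D\subseteq[T]$ the set of marked positions.

The sequences of insertion positions correspond bijectively to ordered $t$-tuples of distinct final positions. Given these positions, all bits are independent and uniform. Thus $\mathbf z$ is uniform, $\mathcal D$ is an independent uniform $t$-subset, and deleting $\mathcal D$ from $\mathbf z$ returns the initial word.

By (3), the same process can be run as follows. Toss a fair coin before each move, until the first head. After a tail, draw the move from $\mathsf Q$. At the first head, draw it from $\mathsf R$. Draw all later moves uniformly. Call the segment *active* if a head occurs. It is inactive with probability $2^{-t}$.

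**Lemma 3.** Condition on the history of an active segment up to and including its first head, before the corresponding move is drawn. One can sample in polynomial time an affine bijection $\Phi$ of $\mathbb F_2^T$, together with sets $\mathcal D_{\mathbf f}$ for $\mathrm{wt}(\mathbf f)\le1$, such that each pair $(\Phi(\mathbf f),\mathcal D_{\mathbf f})$ has the conditional law of $(\mathbf z,\mathcal D)$. □

*Proof.* Let the current word have length $\ell-1$. List its reduced moves in a uniformly random order $\mu_0,\dots,\mu_\ell$, with results $\mathbf u^0,\dots,\mathbf u^\ell$. Independently, draw uniform moves $(i_j,b_j)\in[j]\times\mathbb F_2$ for $j=\ell+1,\dots,T$. For $\mathbf f\in\mathbb F_2^T$, define $\Phi(\mathbf f)$ by starting from

$$\mathbf u^0+\sum_{i=1}^{\ell}f_i(\mathbf u^i-\mathbf u^0)$$

and applying the moves $(i_j,b_j+f_j)$ in order.

By Lemma 2, the displayed word is an affine bijection of $(f_1,\dots,f_\ell)$. The later moves insert the remaining coordinates, up to known constants, at positions that do not depend on $\mathbf f$. Hence $\Phi$ is an affine bijection.

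If $\mathbf f=\mathbf 0$, the construction applies $\mu_0$ and then uniform moves. If $\mathbf f$ is the $i$-th unit vector with $i\le\ell$, it applies $\mu_i$ instead, which also has law $\mathsf R$. If $i>\ell$, it applies $\mu_0$ and complements one uniform bit. In each case the sequence of moves has the required law, and we let $\mathcal D_{\mathbf f}$ be the resulting marked set. ∎

### C. The Whole Channel

Call $\mathbf e\in\mathbb F_2^N$ *$T$-spread* if each of the intervals $\{1,\dots,T\},\{T+1,\dots,2T\},\dots$ contains at most one element of its support.

**Proposition 1.** Let $\epsilon\in(0,1)$, $128/\epsilon^2\le d\le n$, $N\le(1-\epsilon)n$, and $T=\lceil16n/(\epsilon d)\rceil$. There is a polynomial-time sampler that outputs $\mathbf v\in\mathbb F_2^n$, $\mathbf S^{\mathbf 0}\in\mathcal S$, $\mathbf x=\mathbf S^{\mathbf 0}\mathbf v$, and an $n\times N$ matrix $\mathbf M$. With probability at most $\exp(-\epsilon d/16)$, it declares failure and sets $\mathbf M=\mathbf 0$. Otherwise $\mathbf M$ has rank $N$.

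For every fixed $T$-spread $\mathbf e$, including $\mathbf e=\mathbf 0$, there is a random $\mathbf S^{\mathbf e}\in\mathcal S$, determined by the coins of the sampler, such that:

(a) $\mathbf x=\mathbf S^{\mathbf e}(\mathbf v+\mathbf M\mathbf e)$;

(b) $(\mathbf v+\mathbf M\mathbf e,\ \mathbf S^{\mathbf e})$ is uniform on $\mathbb F_2^n\times\mathcal S$;

(c) $\mathbf S^{\mathbf e}$ and $\mathbf S^{\mathbf 0}$ differ in at most $T\,\mathrm{wt}(\mathbf e)$ rows. □

*Proof.* Divide $[n]$ into $J=\lfloor n/T\rfloor$ full segments of length $T$ and a remainder. The assumptions give

$$T\le\frac{32n}{\epsilon d}\le\frac{\epsilon n}4,\qquad JT\ge\Big(1-\frac\epsilon4\Big)n,\qquad J\le\frac{\epsilon d}{16}.\tag{4}$$

Draw the numbers of deletions in these parts as they would be for a uniform $d$-subset of $[n]$. Run the process of Section III-B independently in each part, and let $\mathbf x$ be the concatenation of the initial words. Stop each active full segment at its first head and apply Lemma 3 to it. Run the other parts to completion.

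Declare failure if at least $\epsilon J/2$ full segments are inactive. To bound this event, fix $\lceil\epsilon J/2\rceil$ full segments. They cover a fraction $\varphi\ge\epsilon/4$ of $[n]$. If $t$ is the total number of deletions in them, they are all inactive with probability

$$\mathbb E\,2^{-t}\le(1-\varphi/2)^d\le\exp(-\epsilon d/8).$$

The first inequality uses the fact that the expectation of a convex function of a sample sum is no larger without replacement than with replacement [24, Thm. 4]. A union bound over at most $2^J\le\exp(\epsilon d/16)$ choices gives the stated failure probability.

If there is no failure, the active full segments cover at least $(1-\epsilon/2)JT\ge N$ positions. Write the coordinates of $\mathbf e$ into the first $N$ of these positions and fill the others with zeros. Apply the bijection $\Phi$ of each active full segment to its part of this vector. Concatenate the results with the final words of the remaining parts, in their original order. This defines an injective affine map $\mathbf e\mapsto\mathbf v+\mathbf M\mathbf e$. In case of failure, evaluate every $\Phi$ at zero.

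If $\mathbf e$ is $T$-spread, every $\Phi$ is evaluated at a vector $\mathbf f$ of weight at most one. Let $\mathbf S^{\mathbf e}$ delete the corresponding marked positions. Condition on the deletion counts, the completed parts and the stopped histories. These determine whether failure occurs and which $\mathbf f$ each segment receives. The active segments are then independent, and by Lemma 3 each has the law it would have under the original process. This proves (a) and (b).

Finally, the deletion counts do not depend on $\mathbf e$. A row of $\mathbf S^{\mathbf e}$ can therefore differ from the same row of $\mathbf S^{\mathbf 0}$ only if it belongs to a segment with $\mathbf f\ne\mathbf 0$. This proves (c). ∎

### D. The Reduction

Fix $0<\kappa'<\kappa<1$. Let $n$ and $N$ be sufficiently large and satisfy

$$r:=N-\lfloor\kappa'N\rfloor=n-\lfloor\kappa n\rfloor+1.\tag{5}$$

Each side increases in steps of $0$ or $1$. Hence every large $N$, and every large $n$, belongs to at least one and at most $O(1)$ such pairs. Since $N/n\to(1-\kappa)/(1-\kappa')<1$, we can fix $\epsilon>0$ with

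$$(1-\kappa)n\le N\le(1-\epsilon)n.$$

Let $d$ and $T$ be as in Proposition 1. Given an $r\times N$ matrix $\mathbf A$ and a vector $\mathbf s$, proceed as follows.

1. Run the sampler of Proposition 1, and abort if it fails.
2. Complete $\mathbf M$ to an invertible matrix $[\mathbf M\ \mathbf M']$. Draw a uniform $r\times(n-N)$ matrix $\mathbf A'$ and set
$$\mathbf H=[\mathbf A\ \mathbf A'][\mathbf M\ \mathbf M']^{-1},\qquad \boldsymbol\sigma=\mathbf s+\mathbf H\mathbf v.$$
3. Abort if $\operatorname{rank}\mathbf H<r$ or $\boldsymbol\sigma=\mathbf 0$. Otherwise draw a uniform basis $\mathbf B$ of $\mathcal C(\mathbf H,\boldsymbol\sigma)$ and output $(\mathbf B,\mathbf x)$.

Since $\mathbf H\mathbf M=\mathbf A$, the input $\mathbf s=\mathbf A\mathbf e$ gives $\boldsymbol\sigma=\mathbf H(\mathbf v+\mathbf M\mathbf e)$. In that case $\mathbf v+\mathbf M\mathbf e=\mathbf B\mathbf y$ for a unique $\mathbf y$.

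**Proposition 2.** Let $\mathbf A$ be uniform of rank $r$. Counting an abort as a separate outcome, the following hold up to total variation distance $C_0\exp(-c_0d)$.

(a) If $\mathbf s=\mathbf A\mathbf e$ for a fixed $T$-spread $\mathbf e$, then $(\mathbf B,\mathbf y,\mathbf S^{\mathbf e},\mathbf x)$ has the law specified in $\mathrm{UOS}_\kappa(n,d)$.

(b) If $\mathbf s$ is uniform and independent of $\mathbf A$, then $\mathbf B$, $\mathbf x$ and $\mathbf S^{\mathbf 0}$ are independent and uniform on their respective sets. □

*Proof.* Make two changes to the experiment. First, let $\mathbf A$ be uniform without the rank condition. Second, when the sampler fails, continue with a fresh uniform $\mathbf H$, taking $\boldsymbol\sigma=\mathbf H\mathbf v$ in case (a) and an independent uniform $\boldsymbol\sigma$ in case (b). These changes cost at most $2^{r-N}+\exp(-\epsilon d/16)$ in total variation. Now $\mathbf H$ is uniform and independent of the coins of the sampler.

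In case (a), put $\mathbf z=\mathbf v+\mathbf M\mathbf e$. By Proposition 1, $\mathbf H$, $\mathbf z$ and $\mathbf S^{\mathbf e}$ are independent and uniform, and $\mathbf x=\mathbf S^{\mathbf e}\mathbf z$. Step 3 aborts exactly when $(\mathbf H,\mathbf z)\notin\mathcal P$, which has probability at most $2^{r-n}+2^{-n}+2^{-r}$. Conditionally on no abort, Lemma 1(a) gives the required law.

In case (b), the pair $(\mathbf H,\boldsymbol\sigma)$ is uniform and independent of the sampler, and the same bound on the abort probability holds. Conditionally on no abort, the law of $\mathbf B$ is invariant under left multiplication by invertible matrices, so it is uniform of rank $k$. Proposition 1(b) with $\mathbf e=\mathbf 0$ shows that $\mathbf x$ is uniform and independent of $\mathbf S^{\mathbf 0}$.

The quantities $r$, $N-r$ and $n-r$ are all $\Omega(n)$, and $d\le n$. The total error is therefore at most $C_0\exp(-c_0d)$. ∎

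**Theorem 1 (CS reduces to UOS).** Fix $0<\kappa'<\kappa<1$. There is a constant $C$ such that the following holds for all large $n,N$ satisfying (5), and all $w\ge1$ and $Cw\le d\le n$. Suppose an algorithm solves $\mathrm{UOS}_\kappa(n,d)$ with probability $p$. Then one call to it and polynomial additional time suffice to solve $\mathrm{CS}_{\kappa'}(N,w)$ with probability at least

$$\frac pC\,\exp\Big(-\frac{Cw^2}{d}\Big).$$ □

*Proof.* Apply steps 1–3 to $(\mathbf A,\mathbf A\mathbf e)$. Run the given algorithm to obtain $\widehat{\mathbf y}$, and solve $\mathbf M\widehat{\mathbf e}=\mathbf B\widehat{\mathbf y}-\mathbf v$. Since $\mathbf M$ is injective, Proposition 2(a) shows that this recovers any fixed $T$-spread $\mathbf e$ with probability at least $p-C_0\exp(-c_0d)$.

By (4), we have $T/N\le C_1/d$. For large $C$, this gives $wT/N\le1/2$. Draw the support of $\mathbf e$ one element at a time. After $i$ elements have been placed in distinct intervals, the next one falls in an occupied interval with probability at most $i(T-1)/(N-i)\le iT/N$. Hence

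$$\mathbb P[\mathbf e\text{ is }T\text{-spread}]\ \ge\ \prod_{i=0}^{w-1}\Big(1-\frac{iT}N\Big)\ \ge\ \exp\Big(-\frac{C_1w^2}d\Big).\tag{6}$$

If $p\ge2C_0\exp(-c_0d)$, this procedure succeeds with probability at least $\frac p2\exp(-C_1w^2/d)$.

For smaller $p$, use one trial of Prange's algorithm. For large $C$, we have $w\le r/2$, and (2) at rate $\kappa'$ is at least $\frac14\exp(-c_0d)\ge p/(8C_0)$. Choosing between the two procedures by a fair coin proves the theorem. ∎

**Remark 2.** The reduction knows the number of deletions in every segment. Theorem 1 therefore holds even for decoders that are told the exact alignment once every $T=O(n/d)$ symbols. ◊

## IV. From Deletions to Compressed Sensing

### A. A Sparse Representation

We now use the received word to build a basis in which the transmitted word is sparse, apart from a small known set of coordinates. As in [1], a *lift-up* matrix is a matrix whose columns are distinct unit vectors in increasing order.

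**Proposition 3.** Let $\epsilon\in(0,1)$, $d\ge1$, $24d/\epsilon\le w\le n$, and $N\le(1-\epsilon)n$. There is a polynomial-time randomized algorithm that, given $\mathbf x$, either aborts or outputs an invertible $n\times n$ matrix $[\mathbf U\ \mathbf L]$, where $\mathbf L$ is an $n\times N$ lift-up matrix. For every $\mathbf z\in\mathbb F_2^n$ within edit distance $d$ of $\mathbf x$, with probability at least $2^{-7-336d^2/(\epsilon w)}$ the output satisfies

$$\mathbf z=\mathbf U\mathbf q+\mathbf L\mathbf e\quad\text{for some }\mathbf q,\mathbf e\text{ with }\mathrm{wt}(\mathbf e)\le w.\tag{7}$$ □

*Proof.* Fix an alignment of $\mathbf z$ with $\mathbf x$ that uses at most $d$ edits. For $j\in[n]$, let the *offset* $o_j$ be the number of deletions before coordinate $j$ minus the number of insertions before it, and put $o_0=0$. Then

$$\sum_{j=1}^n|o_j-o_{j-1}|\le d,\tag{8}$$

and $z_j=x_{j-o_j}$ whenever coordinate $j$ is neither deleted nor substituted. Extend $\mathbf x$ by zeros to all integer indices, and set

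$$\lambda=\lfloor w/d\rfloor,\qquad\Delta=\lfloor\epsilon\lambda/12\rfloor,\qquad G=\lceil d/\Delta\rceil.$$

Since $\lambda\ge w/(2d)\ge12/\epsilon$, we have $\Delta\ge1$ and $\Delta\ge\epsilon w/(48d)$. Thus $G\le1+48d^2/(\epsilon w)$.

Divide $[n]$ into $J=\lceil n/\lambda\rceil\le2n/\lambda$ consecutive blocks of length at most $\lambda$. Call a block *clean* if none of its coordinates is deleted or substituted and nothing is inserted between two of them. At most $d$ blocks are not clean. On a clean block the offset is constant, so $\mathbf z$ agrees there with a shift of $\mathbf x$.

*Step 1: Guessing the offsets coarsely.* Divide the blocks into at most $G$ consecutive nonempty groups, each containing at most $\lceil J/G\rceil$ blocks. For group $g$, let $\alpha_g$ and $\beta_g$ be the minimum and maximum of $\lfloor o_j/\Delta\rfloor$ over its coordinates, and put $\alpha_0=0$. Rounding increases an absolute difference by at most one. Hence (8) gives

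$$\sum_g(\beta_g-\alpha_g)\le2G,\qquad\sum_g|\alpha_g-\alpha_{g-1}|\le2G.\tag{9}$$

Each of these two lists of nonnegative integers can be written in unary, with separators, in $3G$ bits. The signs of the increments take $G$ more bits. The algorithm draws $7G$ uniform bits and aborts unless they encode lists satisfying (9). Its guess is correct with probability at least $2^{-7G}$.

*Step 2: Making the shifts linear.* For a block $\mathcal I$ in group $g$, use the guessed values to define

$$\mathcal U_{\mathcal I}=\operatorname{span}\big\{(x_{j-o})_{j\in\mathcal I}:\ \alpha_g\Delta\le o<(\beta_g+1)\Delta\big\}\subseteq\mathbb F_2^{\mathcal I}.$$

By (9),

$$\sum_{\mathcal I}\dim\mathcal U_{\mathcal I}\le\lceil J/G\rceil\cdot3G\Delta\le3\Delta(J+G)\le\frac{6n\Delta}{\lambda}+3\Delta+3d\le\epsilon n.$$

The last inequality uses $\Delta\le\epsilon\lambda/12$, $\lambda\le n$ and $d\le\epsilon n/24$.

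In each block, choose a basis of $\mathcal U_{\mathcal I}$ and extend it by unit vectors to a basis of $\mathbb F_2^{\mathcal I}$. At least $(1-\epsilon)n\ge N$ unit vectors are added in total. Let $N$ of them form $\mathbf L$, and let all remaining basis vectors form $\mathbf U$.

Suppose the guess is correct. On each clean block, $\mathbf z$ lies in $\mathcal U_{\mathcal I}$, so its expansion uses none of the unit vectors added there. The other blocks contain at most $d\lambda\le w$ coordinates. This proves (7). ∎

### B. The Reduction

The vector $\mathbf e$ in (7) is not uniformly distributed. A standard randomization removes this difficulty.

**Lemma 4.** Let $w\le N/2$, and suppose an algorithm solves $\mathrm{CS}_\kappa(N,w)$ with probability $p$. With one call to it, any fixed $\mathbf e$ of weight at most $w$ can be recovered from $(\mathbf A,\mathbf A\mathbf e)$ with probability at least $p/(N+1)$, where $\mathbf A$ is as in Definition 1. □

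*Proof.* Draw $j$ uniformly from $\{0,\dots,N\}$ and let $\mathbf f$ be the indicator of $[j]$. As $j$ increases, $\mathrm{wt}(\mathbf e+\mathbf f)$ moves in unit steps from $\mathrm{wt}(\mathbf e)\le w$ to $N-\mathrm{wt}(\mathbf e)\ge w$. It therefore equals $w$ with probability at least $1/(N+1)$.

Draw a uniform permutation matrix $\boldsymbol\Pi$ and call the algorithm on $(\mathbf A\boldsymbol\Pi^{-1},\,\mathbf A\mathbf e+\mathbf A\mathbf f)$. On the event just described, $\boldsymbol\Pi(\mathbf e+\mathbf f)$ is uniform of weight $w$ and independent of the uniform full-rank matrix $\mathbf A\boldsymbol\Pi^{-1}$. Undoing $\boldsymbol\Pi$ and $\mathbf f$ gives $\mathbf e$. ∎

For this direction, the lengths are matched by

$$\lfloor\kappa N\rfloor=\lfloor\kappa'n\rfloor-1.\tag{10}$$

Every large $n$ has such an $N$, and $N/n\to\kappa'/\kappa$.

**Theorem 2 (Edit decoding reduces to CS).** Fix $0<\kappa'<\kappa<1$. There is a constant $C$ such that the following holds for all large $n,N$ satisfying (10), and all $d\ge1$ and $Cd\le w\le N/2$. Suppose an algorithm solves $\mathrm{CS}_\kappa(N,w)$ with probability $p$. Then one call to it and polynomial additional time suffice to solve $\mathrm{ED}_{\kappa'}(n,d)$, and hence $\mathrm{UOS}_{\kappa'}(n,d)$, with probability at least

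$$\frac p{Cn}\,\exp\Big(-\frac{Cd^2}{w}\Big).$$ □

*Proof.* Fix $\epsilon>0$ with $N\le(1-\epsilon)n$. Put $k=\lfloor\kappa'n\rfloor$ and $r=n-k+1$. By (10),

$$r':=r-(n-N)=N-\lfloor\kappa N\rfloor.$$

Given $(\mathbf B,\mathbf x)$, proceed as follows.

1. Compute $(\mathbf H,\boldsymbol\sigma)$ from $\mathbf B$ as in Lemma 1(b). Compute $[\mathbf U\ \mathbf L]$ from $\mathbf x$ as in Proposition 3.
2. Abort unless $\mathbf H\mathbf U$ has full column rank. From $\mathbf H\mathbf U$ alone, compute an $r'\times r$ matrix $\mathbf P$ whose kernel is the range of $\mathbf H\mathbf U$.
3. Set $\mathbf A=\mathbf P\mathbf H\mathbf L$, and abort unless it has rank $r'$. Apply Lemma 4 to $(\mathbf A,\mathbf P\boldsymbol\sigma)$ to obtain $\widehat{\mathbf e}$.
4. Solve $\mathbf H\mathbf U\widehat{\mathbf q}=\boldsymbol\sigma-\mathbf H\mathbf L\widehat{\mathbf e}$, and then $\mathbf B\widehat{\mathbf y}=\mathbf U\widehat{\mathbf q}+\mathbf L\widehat{\mathbf e}$.

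Condition on $\mathbf z$ and $\mathbf x$. The event of Lemma 1(b) and the event (7) are then independent, with probabilities at least $1/2$ and $2^{-7-336d^2/(\epsilon w)}$. Condition on both, and on $[\mathbf U\ \mathbf L]$. The vectors $\mathbf q$ and $\mathbf e$ are now fixed, and

$$\mathbf P\boldsymbol\sigma=\mathbf P\mathbf H(\mathbf U\mathbf q+\mathbf L\mathbf e)=\mathbf A\mathbf e.$$

If step 3 returns $\mathbf e$, then step 4 returns $\mathbf y$. Because the adversary sees only $\mathbf z$, Lemma 1(b) shows that $\mathbf H$ is a uniform matrix conditioned on the event $\mathcal E=\{(\mathbf H,\mathbf z)\in\mathcal P\}$.

Consider first an unconditioned uniform $\mathbf H$, with step 3 run on $(\mathbf A,\mathbf A\mathbf e)$. Let $\mathcal F$ be the event that steps 2 and 3 do not abort, $\widehat{\mathbf e}=\mathbf e$, and $\mathbf H\mathbf z\ne\mathbf 0$.

The matrices $\mathbf H\mathbf U$ and $\mathbf H\mathbf L$ are independent and uniform. The first has full column rank with probability at least $1/4$. Given any such value of $\mathbf H\mathbf U$, the matrix $\mathbf A$ is uniform, so it has full row rank with probability at least $1/4$. Given this as well, Lemma 4 succeeds with probability at least $p/(N+1)$.

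It remains to check that $\mathbf H\mathbf z\ne\mathbf 0$, given $\mathbf H\mathbf U$, $\mathbf A$ and $\widehat{\mathbf e}$.

- If $\mathbf e=\mathbf 0$, then $\mathbf q\ne\mathbf 0$ because $\mathbf z\ne\mathbf 0$. Hence $\mathbf H\mathbf z=\mathbf H\mathbf U\mathbf q\ne\mathbf 0$.
- If $\mathbf e\ne\mathbf 0$, then $\mathbf H\mathbf L\mathbf e$ is uniform on a coset of $\ker\mathbf P$, which has dimension $n-N\ge1$. Hence $\mathbf H\mathbf z\ne\mathbf 0$ with probability at least $1/2$.

Therefore $\mathbb P[\mathcal F]\ge p/(32(N+1))$.

On $\mathcal F$, the range of $\mathbf H$ contains $\ker\mathbf P$ and is mapped by $\mathbf P$ onto $\mathbb F_2^{r'}$. Thus $\mathbf H$ has rank $r$, and $\mathcal F\subseteq\mathcal E$. It follows that $\mathbb P[\mathcal F\mid\mathcal E]\ge\mathbb P[\mathcal F]$. The overall success probability is at least

$$2^{-7-336d^2/(\epsilon w)}\cdot\frac{p}{64(N+1)},$$

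which proves the theorem. ∎

## V. Consequences of the Duality

### A. Equivalence of the Problems

For any of $\mathrm{CS}$, $\mathrm{UOS}$ and $\mathrm{ED}$ at a fixed rate, write $\ell$ for the length and $t\ge1$ for the sparsity or the number of edits. Consider the following properties, each required for all large $\ell$.

- **(P1)** For some $b>0$, an algorithm has work factor $\ell^{O(1)}$ for all $t\le\ell^b$.
- **(P2)** For some $a\in(0,1)$ and $b>0$, an algorithm has work factor $\ell^{O(1)}\exp(O(t^a))$ for all $t\le\ell^b$.
- **(P3)** For every $\gamma>0$, there are $c>0$ and an algorithm with work factor $\ell^{O(1)}\exp(\gamma t)$ for all $t\le c\ell$.

**Theorem 3 (Equivalence).** If one of $\mathrm{CS}$, $\mathrm{UOS}$ and $\mathrm{ED}$ has one of these properties at rate $\kappa$, then all three have that property at every rate $\kappa'\in(0,\kappa)$, possibly with different constants. □

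*Proof.* An algorithm for $\mathrm{UOS}$ gives one for $\mathrm{CS}$ by Theorem 1. An algorithm for $\mathrm{CS}$ gives one for $\mathrm{ED}$ by Theorem 2, and an algorithm for $\mathrm{ED}$ solves $\mathrm{UOS}$. By choosing intermediate rates, it suffices to show that each theorem preserves each property.

Both theorems solve a problem with parameter $t$ through a problem of proportional length with parameter $t'\ge Ct$. They multiply the work factor by at most $\ell^{O(1)}\exp(Ct^2/t')$.

For (P1), take $t'=\lceil Ct^2\rceil$. For (P2), take $t'=\lceil Ct^{2/(1+a)}\rceil$, which gives the new exponent $2a/(1+a)<1$. In both cases we may assume $b<1$, and $t\le\ell^{b/3}$ keeps $t'$ in the permitted range. For (P3), take $t'=Dt$ with an integer $D\ge\max\{C,2C/\gamma\}$, and use the assumed algorithm for the exponent $\gamma/(2D)$. ∎

In particular, each of these properties passes from uniformly random deletions to arbitrary edits chosen as a function of the codeword.

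### B. Hardness of Decoding from Deletions

We use two assumptions on syndrome decoding at a rate $\kappa'$.

**Condition 1** (low-noise LPN with exponent $a\in(0,1/2]$). Every polynomial-time algorithm solves $\mathrm{CS}_{\kappa'}(N,\lfloor N^a\rfloor)$ with probability $N^{-\omega(1)}$.

**Condition 2** (exponential hardness). There is $\gamma>0$ such that every algorithm for $\mathrm{CS}_{\kappa'}(N,w)$ has work factor at least $2^{\gamma w}$, for all large $N$ and all $1\le w\le\gamma N$.

Condition 1 is the search form of the type of assumption behind Alekhnovich's cryptosystem [9]. Condition 2 says that (2) is optimal up to the constant in the exponent, which agrees with the behavior of information set decoding [11].

**Theorem 4.** Fix $0<\kappa'<\kappa<1$.

(i) Under Condition 1, if $d=\Omega(n^{2a})$, every polynomial-time algorithm solves $\mathrm{UOS}_\kappa(n,d)$ with probability $n^{-\omega(1)}$. The same holds when each symbol is deleted independently with any fixed probability $\theta\in(0,1)$.

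(ii) Under Condition 2, every algorithm for $\mathrm{UOS}_\kappa(n,d)$ has work factor at least $2^{\Omega(d)}n^{-O(1)}$.

(iii) Unconditionally, there is $c>0$ such that, for $d\le cn$, $\mathrm{ED}_\kappa(n,d)$ and $\mathrm{UOS}_\kappa(n,d)$ can be solved with work factor $2^{O(d)}n^{O(1)}$. □

*Proof.* In (i) and (ii), the reduction can guess $d$ and one of the $O(1)$ lengths $n$ matched to $N$ by (5). This costs a factor $O(n)$.

(i) For $w=\lfloor N^a\rfloor$, we have $w^2/d=O(1)$, and $d\ge Cw$ for large $n$. Theorem 1 therefore turns an inverse-polynomial success probability into a violation of Condition 1. Under independent deletions, the deleted set is uniform given its size, and that size is at least $\theta n/2$ except with probability $\exp(-\Omega(n))$. A decoder with success probability $p$ thus solves $\mathrm{UOS}_\kappa(n,d)$ with probability at least $p-\exp(-\Omega(n))$ for some $d\ge\theta n/2$.

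(ii) Apply Theorem 1 with $w=\lfloor\beta d\rfloor$, where

$$\beta=\min\Big\{\frac1C,\ \gamma(1-\kappa),\ \frac{\gamma\ln2}{2C}\Big\}.$$

If $w=0$, then $d$ is bounded and there is nothing to prove. Otherwise $w\le\gamma N$ and $\exp(Cw^2/d)\le2^{\gamma w/2}$. By Condition 2, the work factor of the deletion decoder is at least $2^{\gamma w/2}n^{-O(1)}$.

(iii) Apply Theorem 2 with $w=\lceil Cd\rceil$, using Prange's algorithm (2) at any fixed rate in $(\kappa,1)$. ∎

Suppose Condition 1 holds with $a=1/2$ at every constant rate, and fix a deletion fraction $\theta\in(0,1/2)$. By Remark 1, the signal is identifiable at every rate below $1-h(\theta)$. By Theorem 4, no constant oversampling factor makes it recoverable in polynomial time.

### C. Hardness of Initialization

The initialization required in [1] asks only for a matrix $\mathbf S^1$ with $\nu(\mathbf S^1,\mathbf S)$ bounded away from zero. We first record what can be achieved without looking at the data.

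**Lemma 5.** Fix $\rho>0$ and let $1\le d\le(1-\rho)n$. If $\mathbf S$ is uniform on $\mathcal S$ and $\mathbf S^1\in\mathcal S$ is independent of it, then $\mathbb E\,\nu(\mathbf S^1,\mathbf S)=O(d^{-1/2})$. □

*Proof.* See Appendix B. ∎

The *decisional form* of Condition 1 states that polynomial-time tests have negligible advantage in distinguishing $(\mathbf A,\mathbf A\mathbf e)$ from $(\mathbf A,\mathbf s)$, where $\mathbf s$ is independent and uniform.

**Theorem 5.** Fix $\rho>0$. Let the parameters be as in Theorem 1, with $d\le(1-\rho)n$. Suppose an algorithm maps an instance of $\mathrm{UOS}_\kappa(n,d)$ to $\mathbf S^1\in\mathcal S$, and put $\bar\nu=\mathbb E\,\nu(\mathbf S^1,\mathbf S)$. Then one call to it and polynomial additional time give a test for the decisional form of $\mathrm{CS}_{\kappa'}(N,w)$ with advantage at least

$$\bar\nu-O\big(w^2/d+d^{-1/2}\big).$$

In particular, assume the decisional form of Condition 1, and let $d=d(n)\le(1-\rho)n$ be computable in polynomial time with $d/n^{2a}\to\infty$. Then $\bar\nu\to0$ for every polynomial-time algorithm. □

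*Proof.* Given $(\mathbf A,\mathbf s)$, construct $(\mathbf B,\mathbf x)$ as in Section III-D, and reject on an abort. Compute $\mathbf S^1$ from $(\mathbf B,\mathbf x)$, and accept with probability $\nu(\mathbf S^1,\mathbf S^{\mathbf 0})$. The test knows $\mathbf S^{\mathbf 0}$ because it ran the sampler.

If $\mathbf s$ is uniform, Proposition 2(b) and Lemma 5 bound the acceptance probability by $O(d^{-1/2})+C_0\exp(-c_0d)$.

If $\mathbf s=\mathbf A\mathbf e$, then by (6) the vector $\mathbf e$ is $T$-spread except with probability $C_1w^2/d$. For a spread vector, Proposition 1(c) gives

$$\nu(\mathbf S^1,\mathbf S^{\mathbf 0})\ge\nu(\mathbf S^1,\mathbf S^{\mathbf e})-wT/m,$$

and $wT/m=O(w/d)$ by (4). By Proposition 2(a), the acceptance probability is at least $\bar\nu-O(w^2/d)-C_0\exp(-c_0d)$. Subtracting the two bounds proves the first claim.

For the second claim, suppose $\bar\nu$ is bounded away from zero for infinitely many $n$, and take $w=\lfloor N^a\rfloor$. Each $N$ has $O(1)$ matched lengths. Hence, for some fixed $j$, using the $j$-th matched length gives constant advantage for infinitely many $N$, a contradiction. ∎

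## VI. Discussion and Further Remarks

The binary field enters the first reduction in two ways. First, a nonzero entry can take only one value, so a Hamming ball of radius one is an affinely independent set and can be matched to the set in Lemma 2. Over a larger field, such a ball contains a whole line in every coordinate direction, and our construction does not apply. Second, the uniform distribution on matrices is preserved by every invertible change of coordinates. The Gaussian distribution is preserved only by orthogonal ones, so the reduction does not extend to the real model analyzed in [1]. Proposition 3, in contrast, holds over any field with the same proof.

To keep the loss in success probability polynomial, each reduction roughly squares the number of errors. In Theorem 1, this loss comes only from (6). Proposition 2 handles every spread vector, including those of weight $\lfloor N/T\rfloor=\Theta(d)$, so there is no quadratic loss when one starts from syndrome decoding with one error in each block. We do not know whether the loss can be removed for uniformly distributed errors, or in Theorem 2.

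Finally, the success probabilities are averages over random instances, and we do not claim that they can be amplified on a single instance. Theorem 2 also does not cover an adversary who inspects $\mathbf B$, because the basis in Proposition 3 would then depend on the parity checks.

## VII. Conclusion

For random binary matrices at constant rate, we turned the duality between Unlabeled Ordered Sampling and Compressed Sensing into two reductions, whose losses in success probability are governed by $w^2/d$ and $d^2/w$. Random deletions, edits chosen as a function of the codeword, and ordinary errors are thereby equivalent in the sense of Theorem 3. Under standard assumptions on syndrome decoding, the loss of labels alone makes a random linear system intractable, even when its solution is unique and every observed measurement is correct.

## Appendix: Proofs

### A. Proof of Lemma 1

The group $\mathrm{GL}_n\times\mathrm{GL}_k$ acts on $\mathcal G$ by $(\mathbf B,\mathbf y)\mapsto(\boldsymbol\Gamma\mathbf B\boldsymbol\Lambda^{-1},\boldsymbol\Lambda\mathbf y)$. This action is transitive: choose $\boldsymbol\Lambda$ to match the vectors, and then $\boldsymbol\Gamma$ to match the matrices.

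The group $\mathrm{GL}_n\times\mathrm{GL}_r$ acts on $\mathcal P$ by $(\mathbf H,\mathbf z)\mapsto(\boldsymbol\Theta\mathbf H\boldsymbol\Gamma^{-1},\boldsymbol\Gamma\mathbf z)$. To see that this action is transitive, extend $\mathbf H\mathbf z$ to a basis of $\mathbb F_2^r$. Take preimages of these basis vectors, beginning with $\mathbf z$, and append a basis of $\ker\mathbf H$. In the resulting bases, $\mathbf H=[\mathbf I\ \mathbf 0]$ and $\mathbf z$ is the first unit vector.

In each case, the only invariant distribution is therefore the uniform one.

In (a), the space $\mathcal C(\mathbf H,\boldsymbol\sigma)$ has dimension $n-r+1=k$ and contains $\mathbf z\ne\mathbf 0$. The construction commutes with the action of $\mathrm{GL}_n$, and the uniform choice of basis gives invariance under $\mathrm{GL}_k$. Hence $(\mathbf B,\mathbf y)$ is uniform.

In (b), exactly $2^{k-1}$ of the $2^k-1$ hyperplanes avoid $\mathbf z$, whatever $(\mathbf B,\mathbf y)$ is. On this event, $\mathbf H\mathbf z$ is a nonzero vector in the one-dimensional range of $\mathbf H\mathbf B$, so it equals $\boldsymbol\sigma$. Both the construction and the event are compatible with the action of $\mathrm{GL}_n$, and the uniform choice of $\mathbf H$ gives invariance under $\mathrm{GL}_r$. Hence $(\mathbf H,\mathbf z)$ is conditionally uniform. ∎

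### B. Proof of Lemma 5

Fix $\mathbf S^1$, with selected positions $j_1<\dots<j_m$. Row $i$ of $\mathbf S$ can agree with row $i$ of $\mathbf S^1$ only if exactly $j_i-i$ of the first $j_i-1$ positions are deleted.

Put $\theta=d/n$ and $b_\ell(s)=\binom\ell s\theta^s(1-\theta)^{\ell-s}$. The standard estimates for binomial probabilities give

$$\max_s b_\ell(s)=O\big((\ell\theta(1-\theta))^{-1/2}\big),\qquad b_n(d)=\Omega\big((n\theta(1-\theta))^{-1/2}\big).$$

Since $1-\theta\ge\rho$, for $1\le j\le n-1$ the probability of exactly $s$ deletions among the first $j$ positions is

$$\frac{b_j(s)\,b_{n-j}(d-s)}{b_n(d)}=O\Big(\frac{n}{\sqrt{d\,j(n-j)}}\Big).$$

The positions $j_i$ are distinct, and $\sum_{j=1}^{n-1}(j(n-j))^{-1/2}=O(1)$. The expected number of agreeing rows is therefore at most $1+O(n/\sqrt d)$. Dividing by $m\ge\rho n$ proves the lemma. ∎
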